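# Computing the maximal sample variance over $k$-wise independent uniform intervals is NP-hard for fixed $k$ and takes almost linear time with high probability for $k\gg\sqrt{\log n}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rada, Černý and Sokol showed that the maximal sample variance over $n$ independent random intervals is computable in almost linear time. They assume that a center has a Lipschitz distribution function, and that a radius is independent of its center and has a moment of order above one. We keep these assumptions and ask how much independence *between* the intervals is needed. For every fixed $k$, the problem is NP-hard under randomized reductions on exactly $k$-wise independent data with uniform centers and radii, even if the algorithm may fail with probability $1/3$. On the other hand, a new algorithm works, with high probability, in time $\exp(O(n^{O(1/k^2)}\log^2 n))$, and in time $n^{1+o(1)}$ when $k/\sqrt{\log n}\to\infty$. Unless NP has subexponential randomized algorithms, the order $1/k^2$ is optimal, and the independence needed for polynomial time with high probability is $(\log n)^{1/2+o(1)}$.

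## 1. Introduction and motivation

### 1.1. Problem formulation

Given intervals $\boldsymbol x_i=[c_i-r_i,c_i+r_i]$, $i=1,\dots,n$, we want to compute

$$\max\{V(x): x_i\in\boldsymbol x_i\},\qquad V(x)=\frac1n\sum_i(x_i-\mu[x])^2,\qquad \mu[x]=\frac1n\sum_i x_i. \tag{1}$$

The problem is NP-hard. The *FGKLA algorithm* of Ferson et al. [6] solves it in time exponential in $\omega$, the largest number of *narrowed intervals* $\boldsymbol x_i^{1/n}=[c_i-r_i/n,c_i+r_i/n]$ with a common point.

Rada, Černý and Sokol [11] implemented this algorithm in time $O(n\log n+n2^\omega)$. For independent, identically distributed intervals satisfying the assumptions in the abstract, they proved that this is $n^{1+o(1)}$, both on average and with high probability. We study what remains when only *every $k$ intervals* are independent.

Logarithms are natural unless a base is shown. Upper bounds count arithmetic operations and comparisons, as in [11]. Lower bounds concern randomized Turing machines that receive the centers and radii truncated to $n$ binary digits.

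### 1.2. Summary of results

Call a distribution of the data *$k$-uniform* if any $k$ of the pairs $(c_i,r_i)$ are independent and uniform on $[0,1]^2$. The sharper lower bounds use the following hypothesis, which is equivalent to $\mathrm{NP}\not\subseteq\bigcap_{\delta>0}\mathrm{BPTIME}(2^{m^\delta})$.

**Hypothesis H.** For some $\delta>0$, no bounded-error randomized algorithm solves PARTITION on inputs of length $m$ in time $2^{O(m^\delta)}$.

This is much weaker than the Exponential Time Hypothesis. The recent algorithms for satisfiability save logarithmic factors in the exponent (see [8]) and do not affect it.

**Lower bounds for all algorithms.** For fixed $k$, no polynomial-time algorithm succeeds with probability $2/3$ on every $k$-uniform distribution, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under H, time $\exp(n^{\Omega(1/k^2)})$ is necessary for $k$ up to a small multiple of $\sqrt{\log n/\log\log n}$. Under H, polynomial *average* time is impossible for every $k=n^{o(1)}$.

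**An algorithm matching the order $1/k^2$.** Under the assumptions of [11] on a single interval, our algorithm takes time $\exp(O(n^{O(1/k^2)}\log^2n))$ with probability $1-O(1/n)$. The time is polynomial once $k$ exceeds a constant multiple of $\sqrt{\log n}$, and almost linear when $k/\sqrt{\log n}\to\infty$. The FGKLA algorithm, in contrast, needs $k=\Omega(\log n/\log\log n)$ for polynomial time.

### 1.3. Motivation from statistics

Independence of all observations is hard to check. Usual diagnostics look at marginal distributions, correlations, and other averages over small tuples. On $k$-uniform data, every average over $k$-tuples has exactly the expectation it would have for an independent sample. Our construction shows that these expectations alone cannot guarantee that (1) is tractable.

### 1.4. Related work

The closest work is [11]. Its last section gives distributions with irregular centers, or with radii depending on their centers, that produce large cliques. Those examples slow down one algorithm, and their intervals are mutually independent. A pseudopolynomial method for (1) appears in [5]. We know of no earlier study of (1) under limited independence. The same question has been studied for hashing [10] and for random graphs [2].

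Our algorithm follows the rounding approach to smoothed analysis of Beier and Vöcking [3]. Röglin and Teng [12] showed that many near-optimal solutions impose many constraints on the random coefficients. These arguments condition on all the remaining coefficients, which is impossible here. We use instead the Sauer–Shelah lemma [13] and maximal dissociated sets (see [14]) to find a coincidence that is visible in at most $k$ observations.

The lower bound adapts three known tools: Vandermonde matrices as a source of limited independence [7], correction of a distribution by subtracting its low-degree part [1, 9], and moment matching for sums of bits [4].

## 2. Listing near-optimal vertices

The maximum in (1) is attained at a *vertex* $x_i=c_i+s_ir_i$, $s\in\{\pm1\}^n$. We work with $Q=n^2V$. For every real $z$,

$$Q(x)=n\sum_i(x_i-z)^2-\Big(\sum_i(x_i-z)\Big)^2. \tag{2}$$

Fix integers $40\le t\le R$ and put

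$$q=\lfloor R^{40/t}\rfloor,\qquad \beta=\lceil1+10\log_2R\rceil,\qquad d=t+(q-1)t\beta .$$

Index $i$ is *moderate* if $1/R\le r_i\le R$, and *extreme* otherwise. For a given point $z$ we write $p_i=nr_i(c_i-z)$, and for a vector $v$ we write $r(v)=\sum v_ir_i$ and $p(v)=\sum v_ip_i$.

**Definition 2.1.** A *$j$-relation* on a set $I$ of moderate indices is a nonzero $v\in\{-j,\dots,j\}^I$ with $|r(v)|\le R^{-8}$. A set $I$ of $t$ moderate indices is *resonant* if its narrowed intervals have a common point $z$ such that $|p(v)|\le8R^{-4}$ for every $q$-relation $v$ on $I$.

**Algorithm 1.**

1. Sort the endpoints of the narrowed intervals and compute $\omega$. If $\omega>R$, use exhaustive search and stop.
2. For each endpoint $z$, call $i$ *free* if $z\in\boldsymbol x_i^{1/n}$. Fix every other $x_i$ at the endpoint of $\boldsymbol x_i$ farther from $z$. Let $J$ be the set of moderate free indices.
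3. For each such $z$ and each choice of signs of the extreme free indices, use (2) to write $Q$ as a constant plus
$$f(s)=2p(s)-(y+r(s))^2,\qquad s\in\{\pm1\}^J .$$
Form a list $\mathcal N$ as follows.
   - If $|y|>2R^2$, list only the vector with all entries $-\operatorname{sgn}y$.
   - Otherwise round all $p_i,r_i$, $i\in J$, down to multiples of $R^{-10}$. List all $s$ for which the resulting function is within $R^{-6}/2$ of its maximum.
4. Evaluate $Q$ exactly on all listed vertices and return the best one.

**Theorem 2.2 (properties of Algorithm 1).**

(a) *The algorithm solves (1).*

(b) *Suppose that $\omega\le R$, that no $t$ narrowed intervals with extreme indices have a common point, and that no set is resonant. Then it works in time $O(n\log n)+n2^tR^{O(1)}(\omega+1)^d$.*

### 2.1. Idea of the algorithm

Step 2 is the FGKLA sweep. It rests on the following lemma from [6, 11].

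**Lemma 2.3.** *If $x$ is a maximizing vertex and $\mu[x]\notin\boldsymbol x_i^{1/n}$, then $x_i$ is the endpoint of $\boldsymbol x_i$ farther from $\mu[x]$.*

*Proof.* Moving $x_i$ from the nearer endpoint to the farther one increases $Q$ by $4r_i(n|c_i-\mu[x]|-r_i)$. ∎

Step 3 replaces the enumeration of a whole clique. We will show that a long list forces the numbers $p_i$ to satisfy the same linear relations as the radii. Such relations are plentiful.

**Lemma 2.4.** *If a set $B$ of at most $R$ moderate indices has no $j$-relation, then $(j+1)^{|B|-1}\le R^{10}$. In particular, $|B|\le\beta$ for $j=1$, and $|B|\le t/2$ for $j=q$.*

*Proof.* The numbers $r(v)$, $v\in\{0,\dots,j\}^B$, lie in $[0,jR^2]$ and are more than $R^{-8}$ apart. Hence $(j+1)^{|B|}\le1+jR^{10}\le(j+1)R^{10}$. For $j=q$ this gives $|B|\le1+t/4$. ∎

A list *shatters* a set $K$ if its members show all $2^{|K|}$ sign patterns on $K$.

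**Lemma 2.5.** *Each list $\mathcal N$ contains a maximizer of $f$. If it shatters a set of size $d$, then there is a resonant set.*

*Proof.* We have $|p_i|\le r_i^2\le Rr_i$ and $|r(s)|\le R^2$. Changing $s_i$ from $-1$ to $1$ changes $f$ by $4p_i-4r_i(y+\sum_{j\ne i}r_js_j)$. If $|y|>2R^2$, this has the sign of $-y$, which settles that case.

Otherwise $|y+r(s)|\le3R^2$, and rounding changes $f$ by at most $8R^{-7}\le R^{-6}/4$. Thus $\mathcal N$ contains every maximizer, and all its members are within $R^{-6}$ of the maximum.

Let $K$ be shattered, $|K|=d$, and let $v\in\{0,\pm1\}^K$. Some $s\in\mathcal N$ equals $-v$ on the support of $v$. Then $s'=s+2v$ is a sign vector, so

$$R^{-6}\ge f(s')-f(s)=4p(v)-2r(v)\big(2y+r(s)+r(s')\big).$$

Applying this also to $-v$, we obtain

$$|p(v)|\le R^{-6}+3R^2|r(v)|\qquad\text{for all }v\in\{0,\pm1\}^K. \tag{3}$$

It remains to allow coefficients up to $q$. For $j=1,\dots,(q-1)t$, remove from what is left of $K$ a maximal subset $B_j$ without a 1-relation. By Lemma 2.4, at least $t$ indices survive. Let $I$ consist of $t$ of them. By maximality, for each $i\in I$ and each $j$ there is a 1-relation $u^{ij}$ on $B_j\cup\{i\}$ whose $i$th entry is 1. By (3), $|p(u^{ij})|\le4R^{-6}$.

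Let $v$ be a $q$-relation on $I$. For every $i$ with $v_i\neq0$, subtract $|v_i|-1$ vectors of the form $\operatorname{sgn}(v_i)u^{ij}$, never using the same $j$ twice. The result $v'$ lies in $\{0,\pm1\}^K$ and satisfies $|r(v')|\le qtR^{-8}$. Therefore

$$|p(v)|\le|p(v')|+4qtR^{-6}\le8qtR^{-6}\le8R^{-4}.$$

So $I$ is resonant. ∎

*Proof of Theorem 2.2.* (a) Let $x$ be a maximizing vertex, and let $z$ be an endpoint of a narrowed interval nearest to $\mu[x]$. A narrowed interval that misses $z$ also misses $\mu[x]$ and lies on the same side of both. By Lemma 2.3, $x$ agrees with the choices of Step 2 for this $z$. Now use Lemma 2.5.

(b) The sums needed for $y$ and for the constant term are maintained during the sweep. For each prefix of $J$, the pair of rounded partial sums of $p$ and $r$ takes $R^{O(1)}$ values. Dynamic programming finds the attainable pairs. Tracing back from the qualifying final pairs produces $\mathcal N$ in time $R^{O(1)}|\mathcal N|$.

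By Lemma 2.5, no set of size $d$ is shattered. The Sauer–Shelah lemma then gives $|\mathcal N|\le\sum_{j<d}\binom{|J|}{j}\le(\omega+1)^d$. There are at most $2n\cdot2^t$ lists. ∎

## 3. A probabilistic model

**Assumption 3.1.** The pairs $(c_i,r_i)$ have a common distribution such that:

- (A) the distribution function of $c_i$ is Lipschitz with constant $L\ge1$;
- (B) $r_i\ge0$ and $\gamma=\mathsf E\,r_i^{1+\varepsilon}<\infty$ for some $0<\varepsilon\le1$;
- (C) $c_i$ and $r_i$ are independent.

Moreover,

- (D) any $k$ of the pairs are independent.

The model of [11] is the case $k=n$. Every $k$-uniform distribution satisfies the assumption.

**Theorem 3.2 (upper bounds).** *There is a constant $C=C(\varepsilon)$ and a deterministic algorithm, taking $k$ and $\varepsilon$ as parameters, that solves (1) on all inputs. Under Assumption 3.1, for large $n$ and with probability at least $1-3/n$, its time is at most*

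(a) *$\exp(O(n^{C/k^2}\log^2n))$ for every $k$;*

(b) *$n^{1+O(\sqrt{\log n}/k)+o(1)}$ for $k\ge C\sqrt{\log n}$.*

Say that an algorithm *handles $k$-uniform data* if, for all large $n$ and every $k$-uniform distribution, it returns the value (1) with probability at least $2/3$.

**Theorem 3.3 (lower bounds).**

(a) *If a polynomial-time algorithm handles $k$-uniform data for some fixed $k$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

(b) *Under H there is $\kappa>0$ with the following property. Let $k=k(n)$ be nondecreasing, computable in time $n^{O(1)}$, and at most $\kappa\sqrt{\log n/\log\log n}$ for large $n$. Then no algorithm handles $k$-uniform data in time $\exp(n^{\kappa/k^2})$.*

(c) *Under H, if $k=n^{o(1)}$, no always correct algorithm has average time bounded by one polynomial on all $k$-uniform distributions.*

**Corollary 3.4 (main result).** *Assume H, and let $k(n)$ be nondecreasing and computable in time $n^{O(1)}$. Under Assumption 3.1, quasi-polynomial time with high probability is achievable for $k=\Omega(\sqrt{\log n/\log\log n})$ and is not achievable for $k=o(\sqrt{\log n/\log\log n})$. Almost linear time with high probability is achievable when $k/\sqrt{\log n}\to\infty$.*

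Theorem 3.3 is proved in Section 4.

### 3.1. Proof of Theorem 3.2

For $k<40$, exhaustive search gives (a) if $C\ge1600$. For $k\ge40$, use Algorithm 1 with

$$A=4/\varepsilon,\qquad t_0=\lceil8\sqrt{A\log n}\,\rceil,\qquad t=\min\{k,t_0\},\qquad R=\lceil n^{A/t}\rceil .$$

Note that $R\ge\exp(\Omega(\sqrt{\log n}))$. We show that each condition of Theorem 2.2(b) fails with probability at most $1/n$.

**Cliques.** Intervals with a common point all contain the left endpoint of one of them. A narrowed interval contains a given point with probability at most $\alpha/n$, where $\alpha=2L\,\mathsf E\,r_i$.

Put $j=\min\{k,\lceil\log n\rceil\}-1$ and $\omega_0=\lceil n^{3/k}\log n\rceil\le R$. Count the pairs formed by one narrowed interval and a set of $j$ others containing its left endpoint. By (D), the expected count is at most $n\alpha^j/j!$. If $\omega>\omega_0$, the count is at least $\binom{\omega_0}{j}$. Hence

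$$\Pr[\omega>\omega_0]\le n(e\alpha/\omega_0)^j\le1/n .$$

**Extreme indices.** The probability that $i$ is extreme and $\boldsymbol x_i^{1/n}$ contains a given point is at most $2L(R^{-1}+\gamma R^{-\varepsilon})/n$. So $t$ such intervals have a common point with probability at most

$$n\big(2L(1+\gamma)R^{-\varepsilon}\big)^{t-1}\le nR^{-\varepsilon t/2}\le1/n .$$

**Resonant sets.** Fix a set $I$ of $t$ indices and condition on its radii, assumed moderate. Its centers remain independent. Choose a maximal $B\subseteq I$ without a $q$-relation. This choice depends only on the radii, and $1\le|B|\le t/2$. Fix $b\in B$.

Suppose that $I$ is resonant. Then all its centers are within $2R/n$ of $c_b$. For each $i\in I\setminus B$, the radii determine a $q$-relation $v$ on $B\cup\{i\}$ with $v_i\ne0$. Replacing $z$ by $c_b$ changes $p(v)$ by at most $R^{-7}$, so

$$\Big|n\sum_jv_jr_j(c_j-c_b)\Big|\le9R^{-4}.$$

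Given the centers in $B$, this confines $c_i$ to an interval of length $18R^{-3}/n$. Thus $I$ is resonant with probability at most

$$(4LR/n)^{|B|-1}(18LR^{-3}/n)^{t-|B|}\le n^{1-t}(18L/R)^t .$$

The sum over all $I$ is at most $nR^{-t/2}\le1/n$.

**Computing time.** If $k\ge t_0$, then $R^{40/t}\le e^{5/8+o(1)}<2$. Hence $q=1$ and $d=t_0$. Moreover, $2^tR^{O(1)}=n^{o(1)}$ and $(\omega_0+1)^d=n^{3t_0/k+o(1)}$. This proves (b), and also (a) in this range.

If $k<t_0$, then $q\le2n^{40A/k^2}$ and $d=O(qt\log R)=O(q\log n)$, which gives (a). ∎

**Remark 3.5.** Truncation to $n$ digits adds at most $L2^{-n}$ to the probability that a center lies in a given interval. The proof therefore also covers the truncated data used in the lower bounds.

## 4. Hard distributions: proof of Theorem 3.3

We encode PARTITION in a tight cluster of $m$ intervals. The cluster carries noise that is smooth on any $k$ intervals but cancels on all relevant vertices. We then hide many such clusters in the sample without changing its $k$-dimensional marginals, and steer the optimal mean to one of them.

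**Notation.** After padding with zeros, an instance of PARTITION of length $m$ is a vector $a\in\mathbb Z_{\ge0}^m$ with $1\le\sum a_i\le2^m$. The question is whether $a^{\mathrm T}s=0$ for some $s\in\{\pm1\}^m$. Throughout, $m$ is large, $k\le m$, and $n\ge m^3$.

Take a prime $\ell\in(m,2m]$, and let $H$ be the $k\times m$ integer matrix with $H_{ji}=(i^{j-1}\bmod\ell)$. Every $k\times k$ minor is nonzero modulo $\ell$, so its absolute value is at least 1. It suffices to decide, for each of the $(4m^2+1)^k$ integer vectors $h$ with $\|h\|_\infty\le2m^2$, whether the system

$$a^{\mathrm T}s=0,\qquad Hs=h,\qquad s\in\{\pm1\}^m \tag{4}$$

is solvable. Fix $a$ and $h$.

### 4.1. A cluster that encodes the system

Put $\tau=m^{-3}$, $\sigma=\tau^{2k+2}$ and $\eta=\tau^k/(4\sum a_i)$. A *cluster at $z$* with parameters $\xi,\zeta\in[1,2]^k$ is a set $\mathcal C$ of $m$ observations, numbered here $1,\dots,m$, with

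$$r_i=\sum_{j=1}^k\tau^j\xi_jH_{ji}+\eta a_i,\qquad c_i=z+\frac{\sigma}{nr_i}\sum_{j=1}^k\zeta_jH_{ji}. \tag{5}$$

We have $\tau\le r_i<1$ and $z<c_i\le z+1/n$. Define

$$w=\sum_j\tau^j\xi_jh_j,\qquad X=\sum_{i=1}^n(c_i+r_i),\qquad Y=nz-w+\sum_{i\in\mathcal C}r_i+2\sum_{i\notin\mathcal C,\ c_i<z}r_i .$$

Note that $|w|\le1$. The cluster is *hit* if $X=Y$. Finally, put

$$Q_z=n\sum_{i=1}^n(|c_i-z|+r_i)^2,\qquad Q^*=Q_z-2\sigma\zeta^{\mathrm T}(H\mathbf 1-h).$$

**Lemma 4.1.** *Let all centers and radii lie in $[0,1]$. Suppose that the cluster is hit and that all other centers are at distance at least $3/n$ from $z$. Then the maximum of $Q$ for the truncated data is at least $Q^*-\eta^2/4$ if (4) is solvable, and at most $Q^*-3\eta^2/4$ otherwise.*

*Proof.* Call a vertex *outer* if each $x_i$, $i\notin\mathcal C$, is the endpoint farther from $z$. Consider an outer vertex with signs $s$ on $\mathcal C$, and put $v=Hs-h$. Since $X=Y$, we have $\sum_i(x_i-z)=\sum_{\mathcal C}r_is_i-w$. By (2) and (5),

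$$Q=Q^*+2\sigma\zeta^{\mathrm T}v-\Big(\sum_j\tau^j\xi_jv_j+\eta\,a^{\mathrm T}s\Big)^2. \tag{6}$$

Here $\|v\|_\infty\le4m^2$, so $|2\sigma\zeta^{\mathrm T}v|\le16km^2\sigma\le\tau^{2k}/8$. Taking $s=\mathbf 1$ shows that $|Q_z-Q^*|\le\tau^{2k}/8$.

If $v\neq0$, its first nonzero entry dominates the sum:

$$\Big|\sum_j\tau^j\xi_jv_j\Big|\ge\tau^k\Big(1-\frac{8m^2\tau}{1-\tau}\Big)\ge\frac34\tau^k .$$

As $\eta|a^{\mathrm T}s|\le\tau^k/4$, we get $Q\le Q^*-\tau^{2k}/8\le Q^*-\eta^2$. If $v=0$, then $Q=Q^*-\eta^2(a^{\mathrm T}s)^2$. So an outer vertex has value $Q^*$ if $s$ solves (4), and at most $Q^*-\eta^2$ otherwise.

Truncation changes the value of each sign vector by $O(n^22^{-n})\le\eta^2/4$. This proves the first claim.

Now suppose that a maximizer for the truncated data has value above $Q^*-3\eta^2/4$. By (2), every vertex satisfies $Q(x)\le Q_z-n^2(\mu[x]-z)^2$. Hence the mean of the maximizer is within $1/n$ of $z$. All narrowed intervals outside $\mathcal C$ are farther than $1/n$ from $z$. By Lemma 2.3 we may take the maximizer to be outer, and then its signs solve (4). ∎

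### 4.2. Hiding a cluster

**Lemma 4.2.** *Let $U$ be a product probability measure on $M$ coordinates, and let $\nu$ be another probability measure. Suppose that for every set $S$ of at most $k$ coordinates, the marginal of $\nu$ has a density $f_S\le D$ with respect to that of $U$. Then there is a function $F$ with $\int F\,dU=1$ and $|F|\le(2M+1)^kD$ such that, whenever $0\le\rho\le1/\sup|F|$,*

$$\rho\nu+(1-\rho F)\,U \tag{7}$$

*is a probability measure with the same $k$-dimensional marginals as $U$.*

*Proof.* Let $g_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f_{S'}$ and $F=\sum_{|S|\le k}g_S$. The bound follows from $|g_S|\le2^{|S|}D$. Each $g_S$ integrates to zero in every coordinate of $S$. Hence, for $|S_0|\le k$, the marginal of $F$ on $S_0$ is $\sum_{S\subseteq S_0}g_S=f_{S_0}$. The marginal density of (7) is therefore $\rho f_{S_0}+1-\rho f_{S_0}=1$. ∎

A *window* is an interval of length $2m/n$ in $[0,1]$. Suppose that $M\in[m,3m]$ observations are to have centers in a window with midpoint $z_0$, and that all radii to the left of the window are known. Define $\nu$ as follows.

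1. The $m$ smallest of these indices form $\mathcal C$. The others receive independent uniform radii in $[0,1]$ and independent centers, uniform on the part of the window at distance at least $m/(2n)$ from $z_0$.
2. Draw $\xi$ uniformly from $[1,2]^k$ and define the radii of $\mathcal C$ by (5).
3. Let $z$ be the unique point of $[z_0,z_0+1/(8n))$ for which $8Y$ is an integer.
4. Draw $\zeta$ uniformly from $[1,2]^k$ and define the centers of $\mathcal C$ by (5).

The distance condition of Lemma 4.1 then holds automatically.

Let $U$ make the $M$ observations independent and uniform on the window times $[0,1]$. An observation outside $\mathcal C$ has density at most 2. Condition on all such observations, and take any $k$ members of $\mathcal C$.

Their radii are an affine image of $\xi$, with determinant at least $\tau^{k^2}$ in absolute value. Given $\xi$, their centers are an affine image of $\zeta$, with determinant at least $(\sigma/n)^k$ in absolute value. Smaller sets are covered by marginalization. So Lemma 4.2 applies with

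$$D=2^k\tau^{-k^2}(2m/\sigma)^k\le m^{17k^2},\qquad |F|\le m^{19k^2}. \tag{8}$$

When a draw from (7) uses the component $\rho\nu$, we call the window *planted*.

### 4.3. Steering the mean

**Lemma 4.3.** *Let $n$ be large, $n/5\le g\le n$ and $k\le\sqrt{\log n}$. Suppose that $\mathcal S\subseteq\{0,\dots,g\}$ has a point within $n^{0.43}$ of every point of $[g/2-\sqrt g\log n,\ g/2+\sqrt g\log n]$. Then there are $k$-wise independent unbiased bits $b_1,\dots,b_g$ whose sum always lies in $\mathcal S$. Their distribution can be found in polynomial time.*

*Proof.* It suffices to find a distribution on $\mathcal S$ with the same first $k$ moments as $\mathrm{Bi}(g,1/2)$. Indeed, draw the sum $S$ from it and then draw the bits uniformly given $S$. Any $j\le k$ bits are all 1 with probability $\mathsf E\binom Sj/\binom gj=2^{-j}$. Finding such a distribution is a linear program.

Suppose that the program is infeasible. By separation, some polynomial of degree at most $k$ is nonnegative on $\mathcal S$ and has negative expectation for binomial $S$. Write it as $\phi(T)$, where $T=(S-g/2)/\sqrt g$, and scale it so that its largest coefficient has absolute value 1.

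For $|T|\le1+\log n$ we have $|\phi'(T)|\le k^2(1+\log n)^k=n^{o(1)}$. Hence $\phi(T)\ge-n^{-0.07+o(1)}$ for $|T|\le\log n$. The remaining values of $T$ have probability at most $2e^{-2\log^2n}$, and $|\phi(T)|\le(k+1)n^{k/2}$ always. Since $\mathsf E\phi(T)<0$, it follows that $\mathsf E|\phi(T)|\le n^{-0.06}$.

By the Berry–Esseen theorem, each of the intervals $[\frac{2j}{2k+1},\frac{2j+1}{2k+1}]$, $j=0,\dots,k$, contains $T$ with probability $\Omega(1/k)$. So each contains a point where $|\phi|=O(kn^{-0.06})$. Lagrange interpolation at these points bounds all coefficients of $\phi$ by $(2k)^{O(k)}n^{-0.06}<1$, a contradiction. ∎

### 4.4. The whole sample

**Proposition 4.4.** *Let $\log^2n\le m\le n^{1/(200k^2)}$. There is a $k$-uniform distribution under which, with probability $1-o(1)$, the cluster of some planted window is hit. The truncated data, together with $Q^*$ for that cluster to within $\eta^2/8$, can be sampled in time $n^{O(1)}$ up to total variation distance $o(1)$. These estimates are uniform in $a$ and $h$.*

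*Proof.* **Construction.** Take $N=\lceil n^{0.55}/m\rceil$ adjacent windows whose union is the *zone* $[\frac12-\Delta,\frac12+\Delta]$, where $\Delta=Nm/n$. Put $\rho=n^{-0.4}$. By (8), $|F|\le n^{0.1}$, so this $\rho$ is admissible. Generate the data in five stages.

1. Assign each center independently to $[0,\frac14)$, to one of the windows, or to the rest of $[0,1]$, with probabilities equal to their lengths. The $g$ indices assigned to $[0,\frac14)$ are the *steering indices*.
2. Outside the zone, draw all radii and all non-steering centers independently and uniformly from their ranges.
3. Process the windows from left to right. Use (7) for a window with between $m$ and $3m$ observations, and $U$ for any other.
4. Write the steering centers as $c_i=(b_i+u_i)/8$, with $b_i\in\{0,1\}$ and $u_i\in[0,1)$. Draw all but one of the $u_i$ independently and uniformly. Choose the last so that $8X$ is an integer, a condition that does not involve the bits.
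5. Let $\mathcal S$ be the set of values of $\sum b_i$ for which some planted cluster is hit. Draw the bits by Lemma 4.3 if its hypothesis holds, and independently and uniformly otherwise.

If $g<n/5$, replace Stages 4 and 5 by independent uniform draws.

**Independence.** Any $g-1$ of the $u_i$ are independent and uniform. More generally, at each stage and in each window, the new coordinates of any $k$ observations are independent and uniform on their assigned ranges, conditionally on everything drawn before. By the chain rule, the distribution is exactly $k$-uniform.

**A cluster is hit.** Let $\tilde c_i$ and $X_0$ be $c_i$ and $X$ with every bit replaced by $1/2$. With probability $1-o(1)$:

- $g\ge n/5$, and every window has between $m$ and $3m$ observations;
- among any $\lceil n^{0.41}\rceil$ consecutive windows, one is planted;
- the sum of $\tilde c_i-\frac12+r_i\operatorname{sgn}(c_i-\frac12)$ over the indices outside the zone has absolute value at most $n^{0.51}$.

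The first statement follows from Chernoff's bound, as $m\ge\log^2n$. The second holds because each window is then planted with conditional probability $\rho$. The third is Chebyshev's inequality: apart from the last $u_i$, the indices make independent bounded contributions, which have mean zero by symmetry.

Assume these events. The values $Y$ of consecutive planted windows differ by $O(mn^{0.41})\le n^{0.42}$. Let $\Sigma$ be the sum of the radii to the left of the zone. The first planted window has

$$Y\le n(\tfrac12-\Delta)+2\Sigma+n^{0.42}.$$

On the other hand,

$$X_0-2\Sigma\ge n/2-n^{0.51}-3mN\Delta .$$

Since $n\Delta\ge n^{0.55}$ and $mN\Delta=O(n^{0.1})$, this window has $Y\le X_0-n^{0.54}$. The same calculation, with the radii of the zone included in $\Sigma$, shows that the last planted window has $Y\ge X_0+n^{0.54}$.

Now $X=X_0+(\sum b_i-g/2)/8$, and both $8X$ and all the values $8Y$ are integers. Hence $\mathcal S$ satisfies the hypothesis of Lemma 4.3, and Stage 5 produces a hit.

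**Sampling.** The sampler need not evaluate $F$. In a window that is not planted, it uses $U$ in place of the density $(1-\rho F)/(1-\rho)=1+O(n^{-0.3})$. Each replacement contributes $O(n^{-0.6})$ to the Kullback–Leibler divergence. The total is $O(Nn^{-0.6})=o(1)$, so Pinsker's inequality gives total variation distance $o(1)$.

The remaining steps use uniform reals, arithmetic, fractional parts and one linear program. Carry out the real computations with $3n$ binary digits. The truncated data can change only if some quantity falls within $2^{-2n}$ of a jump in a fractional part, a random choice or the final truncation. Under one of the two laws just compared, each such quantity is uniform on its range or modulo the spacing of its jumps. So this has probability $o(1)$. ∎

### 4.5. The reductions

Suppose that an algorithm handles $k$-uniform data and that Proposition 4.4 applies. Run it on a sample, and compare $n^2$ times its answer with $Q^*-\eta^2/2$. By Lemma 4.1, this decides (4) with probability $2/3-o(1)$.

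There are at most $n$ vectors $h$. Taking a majority of $O(\log n)$ trials for each, we decide PARTITION with $O(n\log n)$ calls and $n^{O(1)}$ further time.

*Proof of Theorem 3.3(a).* Take $n=m^{200k^2}$. ∎

*Proof of Theorem 3.3(b).* Let $\delta\le1$ be as in H, and put $\kappa=\delta/200$ and $G(n)=n^{1/(200k(n)^2)}$. The bound on $k$ gives $G(n)\ge(\log n)^{1/(200\kappa^2)}$ for large $n$.

Given $m$, take the least $n$ with $G(n)\ge m$. From $G(n-1)<m$ we get $\log n=O(m^{\delta/200})$, so Proposition 4.4 applies. Since $k$ is nondecreasing, $G(n)\le2G(n-1)<2m$. Each call therefore takes time at most $\exp(G(n)^{200\kappa})\le\exp((2m)^\delta)$. The whole reduction takes time $2^{O(m^\delta)}$, contradicting H. ∎

*Proof of Theorem 3.3(c).* Let $\delta\le1$ be as in H. Take $n=m^3$ and use the construction with $k=\lceil m^{\delta/3}\rceil$, which eventually exceeds the given $n^{o(1)}$. Make three changes: use a single window with midpoint $1/2$, put $\rho=m^{-19k^2}$, and draw the bits independently. The distribution is still $k$-uniform.

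Given that the window is planted, Chebyshev's inequality yields $|X_0-Y|=O(\sqrt n)$ with probability at least $1/2$. The bits then produce a hit with probability $\Omega(n^{-1/2})$. Thus the event "planted and hit" has probability $\Omega(\rho/\sqrt n)$. We can sample conditionally on it in expected polynomial time, by forcing the window to be planted and repeating until there is a hit.

An algorithm with polynomial average time has conditional average time at most $n^{O(1)}/\rho$. Trying all $h$, we decide PARTITION in expected time $\exp(O(k^2\log m))=2^{O(m^\delta)}$. Stopping the runs that take too long gives a bounded-error algorithm, contradicting H. ∎

## 5. Concluding remarks and comments

### 5.1. Why the FGKLA algorithm needs more independence

Let $\log^2n\le m\le n^{1/(200k)}$. Use Stages 1–3 of Section 4.4, with independent steering centers and a simpler $\nu$. It gives $m$ observations independent uniform centers within $1/(2n)$ of the midpoint and independent uniform radii in $[\frac12,1]$. The other observations are distributed as under $U$.

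Lemma 4.2 applies with $D=(4m)^k$. With probability $1-o(1)$ some window is planted, and its $m$ narrowed intervals form a clique near $1/2$. The FGKLA algorithm then examines at least $2^m$ vertices.

Unconditionally, therefore, it takes superpolynomial time on some $k$-uniform data whenever $k=o(\log n/\log\log n)$. In this range its time can reach $\exp(n^{\Omega(1/k)})$, whereas Algorithm 1 has $1/k^2$ in place of $1/k$.

### 5.2. The success probability is inessential

If the algorithm must return a maximizing vertex, the constant $2/3$ in Theorem 3.3(a),(b) can be replaced by any positive constant. When (4) is solvable, the proof of Lemma 4.1 shows that the signs of a maximizer on the hit cluster solve it. The reduction can check these signs directly.

### 5.3. The remaining gap

Under H, Corollary 3.4 determines the order of independence needed for quasi-polynomial time. For polynomial and almost linear time, our bounds differ by a factor of about $\sqrt{\log\log n}$. We do not know whether polynomial time is achievable for some $k=o(\sqrt{\log n})$.
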